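# A Short Convergence Proof for Branching and Interacting Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crisan, Del Moral and Lyons approximate the discrete filtering equations by a particle system of random size, whose mutations depend on its empirical measure. We give a short proof of their convergence theorem. Branching and mutation are treated as a single kind of transition, and no estimate of the probability of extinction is needed. We assume bounded positive likelihoods and their mean and variance conditions on the offspring numbers. Under their Lipschitz condition on the mutation kernels, the mean square error is $O(1/N)$ at each fixed time. The error still tends to zero if the likelihoods are continuous and the kernels are Feller and depend continuously on the measure, in the supremum norm for each test function. We show that continuity at each point of the state space separately is not sufficient.

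**AMS Subject Classification (2020):** 60G35, 65C35, 93E11

**Keywords:** Nonlinear Filtering, Branching Particle Systems, Mean Field Interaction, Mean Square Convergence

## 1 Introduction

In discrete time filtering, the conditional law of a hidden signal is computed by alternating Bayes' rule with a prediction step. Particle methods imitate the first operation by branching and the second by random motion. Crisan, Del Moral and Lyons [2] studied a general algorithm of this type, in which the population has random size, may die out, and moves according to kernels that depend on its own empirical measure. Our purpose is to simplify the proof of their main result, [2, Theorem 3.2].

Let $E$ be a metric space and $\mathbf M_1(E)$ the set of its Borel probability measures, with the weak topology. We write $\mathcal B_b(E)$ and $\mathcal C_b(E)$ for the bounded Borel and bounded continuous functions, $\|f\|$ for the supremum norm, and $\mu f$ or $\mu(f)$ for $\int f\,d\mu$. The $L^r$ norm of a random variable is $\|\cdot\|_r$.

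The data are a law $\eta_0\in\mathbf M_1(E)$, strictly positive functions $g_n\in\mathcal B_b(E)$, and Markov kernels $K_{n,p}$ depending measurably on $p\in\mathbf M_1(E)$. The system to be approximated is

$$
\widehat\eta_n=\Psi_n(\eta_n),\qquad \eta_{n+1}=\widehat\eta_nK_{n+1,\widehat\eta_n},\qquad\text{where}\quad \Psi_n(p)f=\frac{p(g_nf)}{p(g_n)}. \tag{1}
$$

The proof in [2] first studies the population size as a martingale and bounds the probability of extinction. It then splits the errors according to survival, compares two Bayes ratios, and argues separately for the mutation. Random population sizes are also treated in [5].

The shorter proofs known to us concern special cases. Crisan and Doucet [3] use one lemma each for prediction, updating and resampling, with a fixed population size and a signal kernel that does not depend on the measure. The shortest we know is in Rebeschini and van Handel [9, Section 1.1]. It is written under the same restrictions, for multinomial resampling and likelihoods bounded below. Beskos, Jasra, Kantas and Thiéry [1] prove a weak law for multinomial resampling and kernels depending on finitely many empirical averages. They use an induction hypothesis strengthened to cover random test functions.

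We view branching as the action of the measure dependent operator $f\mapsto g_nf/p(g_n)$. Replacing $p$ by its limit in this operator costs at most the error on *one* deterministic test function, even when the population is empty. The hypotheses give the same kind of bound for the mutation kernels, so a single pathwise inequality covers both steps and both halves of the theorem. The martingale estimate, the extinction bound, the case distinction and the separate induction steps all disappear. The induction hypothesis is applied only to deterministic functions, and no metric on measures is used.

The contribution is this arrangement, and the tools are classical. Induction on time with a conditional variance bound is used in [1, 2, 3, 9]. Freezing a coefficient at the limiting law is standard for McKean–Vlasov systems [10]. It appears in [1] and, through a coupling of branching filters, in [7]. Selection is written as a measure dependent Markov kernel in [4]. Identity (6) below is a homogeneous form of the usual ratio estimate [2, (25)].

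One qualification is necessary. We prove the quantitative half of [2, Theorem 3.2] as stated. The qualitative half assumes that the maps $p\mapsto K_{n,p}f\in\mathcal C_b(E)$ are "continuous (pointwise)". We read this as continuity for each $f$ in the norm of $\mathcal C_b(E)$, and we take $g_n$ continuous, as the proof in [2] implicitly does. If "pointwise" means at each $x\in E$, or if $g_n$ may be discontinuous, that half is false. We give counterexamples, together with two valid forms of the pointwise hypothesis.

Section 2 describes the particle system. Section 3 proves the theorem, examines the continuity assumption, and derives fourth moment bounds and almost sure convergence for the standard branching laws. Section 4 returns to the filtering problem.

## 2 The Branching and Interacting Particle System

### 2.1 The model

At time $0$ there are $N_0=N$ independent particles with law $\eta_0$. Suppose that at time $n$ there are $N_n>0$ particles $\xi_n^1,\dots,\xi_n^{N_n}$. Let $m(\xi_n)$ be their empirical probability measure, and let $F_n$ be the $\sigma$-field of the history so far.

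1. **Correction.** Put $W_n^i=g_n(\xi_n^i)/\sum_jg_n(\xi_n^j)$. Particle $i$ is replaced by $M_n^i$ copies of itself, where, for a fixed constant $C$ and all $f\in\mathcal C_b(E)$,

$$
\mathbb E(M_n^i\mid F_n)=N_nW_n^i, \tag{2}
$$

$$
\mathbb E\Big(\Big|\sum_i(M_n^i-N_nW_n^i)f(\xi_n^i)\Big|^2\;\Big|\;F_n\Big)\le CN_n\|f\|^2. \tag{3}
$$

2. **Mutation.** The resulting particles $\widehat\xi_n^{\,1},\dots,\widehat\xi_n^{\,N_{n+1}}$ move independently given the past, with laws $K_{n+1,m(\widehat\xi_n)}(\widehat\xi_n^{\,i},\cdot)$. Their new positions form $\xi_{n+1}$.

An empty population stays empty. The approximations of (1) are

$$
\eta_n^N=\frac1N\sum_i\delta_{\xi_n^i},\qquad \widehat\eta_n^N=\frac1N\sum_i\delta_{\widehat\xi_n^{\,i}}.
$$

The two halves of the theorem use the following hypotheses, respectively.

**(C)** Each $g_n$ is continuous. For each $n\geq1$ and $f\in\mathcal C_b(E)$, the map $p\mapsto K_{n,p}f$ is continuous from $\mathbf M_1(E)$ to $(\mathcal C_b(E),\|\cdot\|)$.

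**(L)** For each $n\geq1$ and $\nu\in\mathbf M_1(E)$, there are a constant $C_n(\nu)$ and a finite set $\mathcal H_n(\nu)\subset\mathcal B_b(E)$ such that, for all $p\in\mathbf M_1(E)$ and $f\in\mathcal C_b(E)$,

$$
\|K_{n,p}f-K_{n,\nu}f\|\le C_n(\nu)\|f\|\sum_{h\in\mathcal H_n(\nu)}|ph-\nu h|.
$$

Hypothesis (L) is condition (31) of [2], required here only for probability measures.

Both (3) and (L) extend to $f\in\mathcal B_b(E)$. Indeed, with $1$ in place of $\|f\|$, they pass to pointwise limits of functions $E\to[-1,1]$, by Fatou's lemma and dominated convergence. Any class of such functions that contains the continuous ones and is closed under pointwise sequential limits contains the Borel ones [6, Theorem 11.6, after truncation].

### 2.2 A common form for the two transitions

A *step* is either a correction or a mutation. It takes a particle measure $\mu$ to $\mu'$, and the corresponding solution $\pi$ of (1) to $\pi'$. We attach to it operators $Q_p$, $p\in\mathbf M_1(E)$, as follows.

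| Step | $\mu\to\mu'$ | $\pi\to\pi'$ | $Q_pf$ |
|---|---|---|---|
| correction | $\eta_n^N\to\widehat\eta_n^N$ | $\eta_n\to\widehat\eta_n$ | $g_nf/p(g_n)$ |
| mutation | $\widehat\eta_n^N\to\eta_{n+1}^N$ | $\widehat\eta_n\to\eta_{n+1}$ | $K_{n+1,p}f$ |

Let $m$ be the empirical probability measure before the step, and set $m=\pi$ if the population is empty. Then $\mu=\mu(1)\,m$ and $\pi'=\pi Q_\pi$ in all cases. Defining the sampling error by $Df=\mu'f-\mu Q_mf$, we have

$$
(\mu'-\pi')f=Df+\mu(Q_m-Q_\pi)f+(\mu-\pi)Q_\pi f. \tag{4}
$$

**Proposition 2.1** *For $f\in\mathcal B_b(E)$ we have $\|(\eta_0^N-\eta_0)f\|_2\le\|f\|/\sqrt N$. At every step,*

$$
\|Df\|_2\le\sigma\|f\|/\sqrt N,
$$

*with $\sigma=\sqrt C$ for a correction and $\sigma=1$ for a mutation.*

**Proof:** The first bound is the usual one for an independent sample. Given the past, the second moment of $N\,Df$ is at most $\sigma^2\|f\|^2N\mu(1)$. For a correction this is (3). For a mutation, $N\,Df$ is a sum of $N\mu(1)$ conditionally independent centred variables, each of variance at most $\|f\|^2$. Now take expectations, noting that $\mathbb E\,\mu(1)=1$ by (2). ∎

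## 3 Convergence Theorems

### 3.1 Mean square convergence

Let $\mathcal T=\mathcal C_b(E)$ under (C) and $\mathcal T=\mathcal B_b(E)$ under (L). In both cases $Q_\pi$ maps $\mathcal T$ into itself. It remains to bound the middle term of (4). Finite families of functions may contain repetitions.

**Lemma 3.1** *Fix a step and $f\in\mathcal T$ with $\|f\|\le1$. Under (C), for every $\varepsilon>0$ there is a finite deterministic family $H$ in $\mathcal T$, independent of $N$, such that*

$$
|\mu(Q_m-Q_\pi)f|\le\varepsilon+\sum_{h\in H}|(\mu-\pi)h|. \tag{5}
$$

*Under (L), the same holds with $\varepsilon=0$ and with $H$ also independent of $f$.*

**Proof:** For a correction, put $G_n=g_n/\eta_n(g_n)$. Since $\mu=\mu(1)m$, we have $\mu Q_mf=\mu(1)\Psi_n(m)f$ and $\mu Q_\pi f=\mu(G_n)\Psi_n(m)f$. Hence

$$
\mu(Q_m-Q_\pi)f=\mu(1-G_n)\,\Psi_n(m)f. \tag{6}
$$

As $\pi(1-G_n)=0$ and $|\Psi_n(m)f|\le1$, we may take $H=\{1-G_n\}$.

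For a mutation, there is a finite family $H_0$ in $\mathcal T$, with $\pi h=0$ for each member, such that

$$
\|(Q_p-Q_\pi)f\|\le\varepsilon+\sum_{h\in H_0}|ph|\qquad\forall p\in\mathbf M_1(E). \tag{7}
$$

Under (L), take the functions $C_{n+1}(\pi)(h-\pi h)$ for $h\in\mathcal H_{n+1}(\pi)$. Under (C), the left side of (7) is at most $2$ everywhere and at most $\varepsilon$ on a weak neighbourhood of $\pi$. After centring and rescaling the functions that define a basic neighbourhood, we see that it contains a set $\{p:\sum_{h\in H_0}|ph|<2\}$. This gives (7).

Put $p=m$ in (7) and multiply by $\mu(1)$. The left side of (5) is then at most $\varepsilon\mu(1)+\sum_{h\in H_0}|\mu h|$. So (5) holds with $H$ consisting of $H_0$ and the constant function $\varepsilon$. ∎

**Theorem 3.2** *Consider the particle system of Section 2.1, satisfying (2) and (3).*

*(i) Under (C), for all $n\ge0$ and $f\in\mathcal C_b(E)$,*

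$$
\lim_{N\to\infty}\|(\eta_n^N-\eta_n)f\|_2=\lim_{N\to\infty}\|(\widehat\eta_n^N-\widehat\eta_n)f\|_2=0.
$$

*(ii) Under (L), for all $n\ge0$ there are constants $c_n,\widehat c_n$ such that, for all $N\ge1$ and $f\in\mathcal B_b(E)$,*

$$
\|(\eta_n^N-\eta_n)f\|_2\le\frac{c_n\|f\|}{\sqrt N},\qquad \|(\widehat\eta_n^N-\widehat\eta_n)f\|_2\le\frac{\widehat c_n\|f\|}{\sqrt N}.
$$

**Proof:** Both assertions hold for $\eta_0^N$, and we proceed by induction over the steps. For $f\in\mathcal T$ with $\|f\|\le1$, (4) and (5) give

$$
|(\mu'-\pi')f|\le|Df|+\varepsilon+|(\mu-\pi)Q_\pi f|+\sum_{h\in H}|(\mu-\pi)h|. \tag{8}
$$

Take $L^2$ norms, and apply Proposition 2.1 and the induction hypothesis. In case (i) we obtain $\limsup_N\|(\mu'-\pi')f\|_2\le\varepsilon$ for every $\varepsilon>0$. In case (ii), $\varepsilon=0$, and a constant $c$ for $\mu$ yields the constant $\sigma+c\,(\|Q_\pi1\|+\sum_{h\in H}\|h\|)$ for $\mu'$. ∎

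This completes the proof of the main theorem. The remaining results are complements.

*Remark 3.3:* Since $\|1-G_n\|\le\|G_n\|$, one can take

$$
c_0=1,\qquad \widehat c_n=\sqrt C+2\|G_n\|c_n,\qquad c_{n+1}=1+(1+L_n)\widehat c_n,
$$

where $L_n=C_{n+1}(\widehat\eta_n)\sum_{h\in\mathcal H_{n+1}(\widehat\eta_n)}\|h-\widehat\eta_nh\|$. The theorem also holds for the normalised measures, with doubled constants, because $|mf-\mu f|\le\|f\|\,|(\mu-\pi)1|$. This remains true with the convention $m=0$ after extinction, used in [2].

*Remark 3.4:* The examples in [2] let the constant and the finite set in (L) depend on $f\in\mathcal C_b(E)$. Assertion (ii) still holds in that case. At each step, (8) gives $\sup_N\sqrt N\|(\mu'-\pi')f\|_2<\infty$ for every $f\in\mathcal C_b(E)$. These seminorms are continuous in $f$, since $\mu'(1)\in L^2$. The Banach–Steinhaus theorem makes the bound uniform over $\|f\|\le1$, and it then extends to Borel functions as in Section 2.1.

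### 3.2 The continuity assumption

Continuity in the supremum norm can be replaced by either of the following conditions. In both, $E$ is assumed locally compact and separable.

**(C′)** Each $g_n$ is continuous, and $(p,x)\mapsto K_{n,p}f(x)$ is jointly continuous for each $f\in\mathcal T:=\mathcal C_b(E)$.

**(C″)** The map $p\mapsto K_{n,p}f(x)$ is continuous for each $x\in E$ and each $f\in\mathcal T:=\mathcal B_b(E)$.

**Proposition 3.5** *Under (C′) or (C″), the first assertion of Lemma 3.1 and the limits in Theorem 3.2 (i) hold for the corresponding class $\mathcal T$.*

**Proof:** Only the mutation case of Lemma 3.1 needs checking. Put $\Delta(p,x)=|(Q_p-Q_\pi)f(x)|\le2$. It suffices to find a neighbourhood $U$ of $\pi$ and a nonnegative $w\in\mathcal T$ such that $\pi w\le\varepsilon$ and $\Delta(p,\cdot)\le w$ for $p\in U$. Indeed, as for (7), we then have

$$
\Delta(p,x)\le w(x)+\sum_{h\in H_0}|ph|\qquad\forall p,x.
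$$

Putting $p=m$ and integrating against $\mu$ gives (5), with $H$ consisting of $H_0$ and $w$.

Under (C′), choose a continuous $\chi:E\to[0,1]$ with compact support and $\pi(1-\chi)\le\varepsilon/3$. By compactness, $\Delta\le\varepsilon/3$ on $U\times\operatorname{supp}\chi$ for some neighbourhood $U$ of $\pi$. Take $w=\varepsilon/3+2(1-\chi)$.

Under (C″), let $U_k$ be the open ball of radius $1/k$ about $\pi$ in the separable metrisable space $\mathbf M_1(E)$, and put $w_k=\sup_{p\in U_k}\Delta(p,\cdot)$. By continuity in $p$, the supremum may be taken over a countable dense subset of $U_k$, so $w_k$ is Borel. Also $w_k\downarrow0$ pointwise. By dominated convergence, $w=w_k$ works for large $k$. ∎

The next two examples justify the qualification made in the introduction. In both, $E=[0,1]$ and $\eta_0$ is Lebesgue measure. For a finite measure $p$, put

$$
b(p)=\int x\,p(dx),\qquad a(p)=\min\{1,|b(p)-\tfrac12|\}.
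$$

Then $a_N=a(\eta_0^N)$ is almost surely positive and tends to $0$ in $L^2$. At the corrections considered, all weights are almost surely equal, and we give each particle exactly one offspring. This satisfies (2) and (3).

**Example 1 (separate continuity).** Let $g_n=1$. Put $\phi(x,y)=2xy/(x^2+y^2)$, with $\phi(0,0)=0$, and

$$
K_{1,p}(x,\cdot)=\delta_{a(p)},\qquad K_{2,p}(x,\cdot)=\delta_{\phi(x,b(p))}.
$$

For $f\in\mathcal C_b(E)$, the function $K_{n,p}f(x)$ is continuous in $x$ for each $p$, and continuous in $p$ for each $x$. System (1) gives $\eta_1=\eta_2=\delta_0$. However, $\eta_1^N=\delta_{a_N}$ and $\phi(a_N,a_N)=1$. Thus $\eta_2^N=\delta_1$ almost surely, for every $N$.

**Example 2 (discontinuous likelihood).** Let $g_0=1$, $g_1=1+\mathbf 1_{\{0\}}$ and $K_{1,p}(x,\cdot)=\frac12(\delta_{a(p)}+\delta_1)$. This kernel has the continuity required in (C), and $\widehat\eta_1=\frac23\delta_0+\frac13\delta_1$. Almost surely no particle is at $0$ at time $1$, so $\widehat\eta_1^N=\eta_1^N$. Hence $b(\widehat\eta_1^N)\to\frac12$ in $L^2$, whereas $b(\widehat\eta_1)=\frac13$.

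### 3.3 Fourth moments and almost sure convergence

Because (8) is pathwise, it also yields [2, Theorem 3.4 and Corollary 3.6]. Put $\lambda_i=N_nW_n^i$. The four branching laws considered in [2] are as follows, conditionally on $F_n$.

- **Bernoulli:** the $M_n^i$ are independent, with values in $\{\lfloor\lambda_i\rfloor,\lfloor\lambda_i\rfloor+1\}$ and means $\lambda_i$.
- **Binomial:** the $M_n^i$ are independent, with parameters $(N_n,W_n^i)$.
- **Poisson:** the $M_n^i$ are independent, with means $\lambda_i$.
- **Multinomial:** the vector $M_n$ has parameters $(N_n;W_n^1,\dots,W_n^{N_n})$.

All four satisfy (2) and (3) with $C=1$.

For any branching law satisfying (2) and (3), we have $\mu'(1)=\mu(1)+D1$, with $D1=0$ at mutations. Proposition 2.1 therefore gives

$$
\|\eta_n^N(1)\|_2,\ \|\widehat\eta_n^N(1)\|_2\ \le\ 1+(n+1)\sqrt{C/N}. \tag{9}
$$

**Theorem 3.6** *Suppose one of these four laws is used.*

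*(i) Under (L), the bounds of Theorem 3.2 (ii) hold in $L^4$, with other constants.*

*(ii) Under any of (L), (C), (C′), (C″), we have $\eta_n^Nf\to\eta_nf$ and $\widehat\eta_n^Nf\to\widehat\eta_nf$ almost surely for each $n$ and $f\in\mathcal T$, however the systems for different $N$ are coupled. If $E$ is separable, the measures converge weakly almost surely.*

**Proof:** Let $\|f\|\le1$ and let $k=N\mu(1)$ be the population size. Leave aside the Poisson law for the moment. Given the past, $N\,Df$ is distributed as a sum of independent centred variables $Z_j$ with $|Z_j|\le2$ and $\sum_j\mathbb EZ_j^2\le k$. There is one term per particle for mutations and Bernoulli branching, one per trial for binomial branching, and one per draw for multinomial branching. Since $k$ is an integer,

$$
\mathbb E\Big(\sum_jZ_j\Big)^4\le\sum_j\mathbb EZ_j^4+3\Big(\sum_j\mathbb EZ_j^2\Big)^2\le4k+3k^2\le7k^2.
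$$

The same computation applies to independent binomial numbers with parameters $(r,\lambda_i/r)$. Letting $r\to\infty$ gives the Poisson case by Fatou's lemma. By (9),

$$
\mathbb E(Df)^4\le7\,\mathbb E[\mu(1)^2]/N^2=O(N^{-2}).
$$

Likewise, the fourth moment of $(\eta_0^N-\eta_0)f$ is at most $7/N^2$.

Assertion (i) follows by induction on taking $L^4$ norms in (8). The fourth moments just bounded are summable in $N$, so the initial error and each $Df$ tend to zero almost surely. Taking upper limits in (8), with $\varepsilon=1,\frac12,\frac13,\dots$, proves the first part of (ii) by induction. For the last part, apply this to $f=1$ and to a countable convergence determining family in $\mathcal C_b(E)$, which exists when $E$ is separable [8, Chapter II]. ∎

## 4 Application to Nonlinear Filtering

Let $X$ be a signal in a locally compact separable metric space $E$, with $X_0$ of law $\eta_0$. It is observed through

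$$
Y_n=u_n(X_n)+V_n,
$$

where $u_n:E\to\mathbb R^d$ is continuous. The noise $V_n$ is independent of $(X_0,\dots,X_n,Y_0,\dots,Y_{n-1})$ and has a bounded, continuous, strictly positive density $q_n$.

Let $\eta_n$ and $\widehat\eta_n$ be the conditional laws of $X_n$ given the observations up to times $n-1$ and $n$, respectively. Suppose that, given the signal and the observations up to time $n$, the state $X_{n+1}$ has law $K_{Y_n,\widehat\eta_n}(X_n,\cdot)$, for a jointly measurable family of kernels $K_{y,p}$. By Bayes' formula, a version of these conditional laws for the record $Y=y$ is the solution of (1) with

$$
g_n(x)=q_n(y_n-u_n(x)),\qquad K_{n+1,p}=K_{y_n,p}.
$$

Run the particle system with these data. We take the branching laws measurable in $y$, with a constant $C$ in (3) that does not depend on $y$.

**Proposition 4.1** *Suppose that, for each $y\in\mathbb R^d$, the kernels $K_{y,p}$ have the continuity required in (C) or (C′). Then, for all $n\ge0$ and $f\in\mathcal C_b(E)$, the errors $(\eta_n^N-\eta_n)f$ and $(\widehat\eta_n^N-\widehat\eta_n)f$ tend to zero in $L^2$. This holds both for each fixed record and under the joint law of the observations and the particles.*

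**Proof:** For a fixed record, apply Theorem 3.2 (i) or Proposition 3.5. By (9), the conditional mean square errors are at most $(2+(n+1)\sqrt C)^2\|f\|^2$, uniformly in the record and in $N$. Dominated convergence gives the result under the joint law. ∎

In particular, the random measures $\eta_n^N$ and $\widehat\eta_n^N$ converge in probability, and hence in law. In [2, Proposition 4.3], convergence in law is obtained for kernels independent of the measure, under an additional integrability condition (H3). Neither restriction is needed here.
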